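# Low Rank Is Necessary for Inference with Factor Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor Graph Neural Networks (FGNNs) are obtained from belief propagation for low-rank factors by replacing its linear maps and products with learned nonlinear functions. It is natural to hope that this removes the need for low rank. We prove that it does not. Consider a factor over $n$ variables with $d$ states. Suppose that networks storing $k$ real numbers at the factor node, counted over all layers, approximate its marginals arbitrarily well. Then the factor has complex border rank at most $(dk)^{O(k)}$, independently of $n$, and real CP rank at most $(dk)^{O(k)}n$. Aggregators, MLP sizes and numerical precision are unrestricted, and only continuity is assumed. Conversely, $8R$ numbers suffice for border rank $R$. Hence a family of factors admits inference with bounded state if and only if it has bounded border rank. For fixed $d$ the exponent is optimal up to a factor $\log k$, and the factor $n$ cannot be removed. The proof rests on a structure theorem for multi-affine polynomials whose Hessians have low-rank off-diagonal blocks.

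## 1 Introduction

A factor over $n$ discrete variables is a table of size exponential in $n$, and belief propagation messages are sums over that table. Inference with higher-order factors therefore depends on structure. One useful structure is low rank. If the factor is a sum of $R$ rank-1 tensors, its Sum-Product messages reduce to matrix multiplications and Hadamard products in dimension $R$.

Zhang, Dupty, Wu, Shi and Lee (2023) turned this computation into the Factor Graph Neural Network (FGNN). They insert multi-layer perceptrons (MLPs), allow general set functions as aggregators, and stack layers, while keeping one short vector per layer at each factor node. They show that the architecture can represent belief propagation on low-rank factors. One purpose of the added freedom is to let training find a better inference algorithm than the one the network came from.

This leaves open what the freedom buys: *on which factors can a network with a small factor state do inference at all?* It is not apparent that the answer should involve rank. The network is nonlinear and need not imitate belief propagation. Moreover, one real number can encode an entire assignment, so every factor is a function of a one-dimensional sum.

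We show that rank is nevertheless the answer. Let $k(\phi)$ be the number of real numbers that the factor node must hold for the marginals of $\phi$ to be approximated arbitrarily well. Let $\underline R(\phi)$ be the complex border rank. For every $k\ge1$,

$$
k(\phi)\le k\ \Longrightarrow\ \underline R(\phi)\le \min\{(dk)^{O(k)},\,2^{O(k^2)}\},
\qquad\text{and}\qquad k(\phi)\le 8\,\underline R(\phi).
$$

Neither bound depends on the order $n$. In fact every factor with small $k(\phi)$ is a short sum of budget potentials, each written in its own local coordinates. Its real CP rank is therefore $O_k(n)$, and the original low-rank algorithm, with no neural component, computes its messages exactly in polynomial time for fixed $k$.

Examples show that a neural factor node can save an exponential in $k$, and also a factor $n$, over that algorithm. Up to a logarithm in the exponent, it can save no more. For binary cardinality potentials, state size and border rank agree up to a constant factor.

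These results concern marginal inference to arbitrary accuracy. When the rank is too large they give a positive error that no training or enlargement of the MLPs can remove, but this error depends on the factor.

## 2 Related work

Wrigley et al. (2017) used CP decompositions for inference. Dupty and Lee (2020) derived and neuralized low-rank Sum-Product, Zhang et al. (2020) treated Max-Product, and Zhang et al. (2023) unified the two. Hua et al. (2022) studied CP layers as pooling operators. These works pass from a decomposition to a network. In the other direction, Wang et al. (2026) relate latent width to matrix rank for two parties and a polynomial decoder of given degree. We know of no earlier bound on tensor rank in terms of state size that allows arbitrary decoders and is independent of the order.

Loukas (2020) and Rohatgi et al. (2024) prove lower bounds for message passing with states of bounded bit length. For real-valued states, Wagstaff et al. (2022) use the Borsuk–Ulam theorem to show that Deep Sets need a large latent dimension in the worst case. They do not characterize the functions that need it. The rank of a mixed Hessian is a classical lower bound on real-valued communication (Abelson, 1980; Grigoriev, 2008; see also Blanc et al., 2026). Our Proposition 2 combines these two known ideas. Our main contribution is to determine what a small Hessian rank implies about the factor.

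The closest results in spirit come from nonlinear large deviations (Chatterjee and Dembo, 2016). Eldan (2018) and Austin (2019) show that a Gibbs measure whose gradients form a small set is close, in transportation distance, to a mixture of product measures. Their hypotheses are metric and their conclusions approximate. Our hypothesis is on dimension, and our decomposition is exact, with complex coefficients.

The proof uses the method of characteristics for Hamilton–Jacobi equations and Good's (1960) inversion formula. It also splits a tensor along the local factors of a finite algebra, as in apolarity theory (Iarrobino and Kanev, 1999). Extending a tensor to higher order appears, in different forms, in Brachat et al. (2010) and Draisma and Kuttler (2014).

## 3 Preliminaries

### 3.1 Tensor decompositions

Let $d\ge2$. We identify a tensor $\phi:\{0,\dots,d-1\}^n\to\mathbb C$ with the polynomial

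$$
Z(x)=\sum_{i_1,\dots,i_n}\phi(i_1,\dots,i_n)\prod_{a=1}^n x_{a,i_a},\qquad x_{a,0}=1 .
$$

The vectors $x_a=(x_{a,1},\dots,x_{a,d-1})$ are called *blocks*. The polynomial is *multi-affine*, that is, affine in each block. The letters $a,b$ denote blocks and $\alpha,\beta$ denote scalar coordinates. Unless stated otherwise, $\alpha$ lies in block $a$.

A rank-1 tensor is a product $\prod_a\ell_a(x_a)$ of affine functions. The *CP rank* over $\mathbb R$ or $\mathbb C$ is the least number of such products, with coefficients in that field, that sum to $Z$. The *border rank* $\underline R(\phi)$ is the least $R$ such that $\phi$ is a limit of tensors of complex rank at most $R$.

A *budget tensor* with budget $e$ has the form

$$
\sum_{|S|\le e}\ \prod_{a\in S}\ell'_a(x_a)\prod_{a\notin S}\ell_a(x_a), \tag{1}
$$

where $\ell_a,\ell_a'$ are complex affine functions. For $d=2$, $\ell_a=1$ and $\ell'_a=x_a$, this is the potential that allows at most $e$ variables to take state 1. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

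### 3.2 Marginal inference and the FGNN

A *factor* is a nonzero, non-negative tensor. Consider the factor graph with one factor $\phi$ and positive unary potentials $(1,x_a)$, which are the inputs. Its partition function is $Z(x)$ and its marginals are

$$p_\alpha(x)=x_\alpha\,\partial_\alpha\log Z(x).$$

Computing them is equivalent to computing the outgoing Sum-Product messages of $\phi$ from the incoming messages $(1,x_a)$. This is also the update that loopy belief propagation performs at $\phi$ in any larger graph.

An FGNN layer has two modules. The Variable-to-Factor module aggregates the variable features into a new factor feature. The Factor-to-Variable module updates each variable from its own feature and the factor feature. By induction on the layers, the output at variable $a$ depends only on $x_a$ and on the concatenation $g(x)$ of the factor features. With $L$ layers of factor width $w$, we have $g(x)\in\mathbb R^{wL}$. We use only this property and the continuity of $g$.

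**Definition 1.** The *state size* $k(\phi)$ is the least $k$ with the following property. For every compact set $\mathcal K$ of positive inputs and every $\varepsilon>0$, there are a continuous map $g:\mathcal K\to\mathbb R^k$ and functions $F_\alpha$ such that

$$|F_\alpha(x_a,g(x))-p_\alpha(x)|\le\varepsilon\qquad\text{for all }\alpha\text{ and all }x\in\mathcal K .$$

The maps may depend on $\phi$, on $\varepsilon$ and on the identity of each variable. Variable features may have any dimension.

The definition also covers the variant of the FGNN with one vector per edge, if its aggregator is a sum, product or maximum. In each channel, the aggregate over all variables except $a$ is determined by the term of $a$ and at most two shared numbers. These are the total sum, the last two elementary symmetric functions, or the two largest terms, respectively.

## 4 From State Size to Tensor Rank

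We first turn a bound on state size into a bound on Hessian ranks. From this we derive a normal form, and we show that almost all of its variables can be duplicated. The duplicates generate a small commutative algebra, which gives the decomposition. Proofs not given here are in the appendix.

### 4.1 Cross rank

For an analytic function $F$ of the blocks, the *cross rank* $\kappa(F)$ is the largest size of a minor

$$\det(\partial_\alpha\partial_\beta F)_{\alpha\in I,\ \beta\in J}\not\equiv0$$

such that no block meets both $I$ and $J$. Thus $\kappa(\log Z)$ is the largest rank, over all inputs, of the covariance matrix between the state indicators of two disjoint sets of variables.

**Proposition 2.** *Every factor satisfies $\kappa(\log Z)\le k(\phi)$ and $\kappa(Z)\le\kappa(\log Z)+1$.*

### 4.2 Equilibrium forms

An *equilibrium form of width $m$* consists of functions $\omega(y)\in\mathbb C$ and $c_a(x_a,y)\in\mathbb C^m$, where $y\in\mathbb C^m$. They are holomorphic near the origin and satisfy $c_a(0,y)=0$. For a list $\mathbf a=(a_1,\dots,a_N)$ of blocks, with repetitions allowed, define

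$$
Z_{\mathbf a}(t_1,\dots,t_N)=\omega(y),\qquad\text{where}\quad y=\sum_{j=1}^N c_{a_j}(t_j,y). \tag{2}
$$

For small $t$ there is a unique small solution $y$. A polynomial *has* this form if, after a translation of its variables, it equals $Z_{\mathbf a}$ near the origin for the list containing each block once. One may think of (2) as a layer with sum aggregation, iterated to its fixed point.

**Proposition 3.** *Let $Z$ be multi-affine with $\kappa(Z)\le r$. There is a set $E_0$ of at most $8r+3$ blocks with the following property. For a dense set of complex values of $x_{E_0}$, the resulting polynomial in the other blocks has an equilibrium form of width $m\le2r+1$.*

Call a form *extendable outside $E_1$* if $Z_{\mathbf a}$ is multi-affine for every list that contains each block of $E_1$ exactly once. The other blocks may be repeated any number of times.

**Proposition 4.** *In Proposition 3, the dense set and the forms can be chosen so that each form is extendable outside a set $E_1$ of at most $2(2r+1)^3$ blocks.*

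### 4.3 Decomposition into budget tensors

The low-order coefficients of an equilibrium form agree with those of a tensor of small rank.

**Proposition 5.** *Fix an equilibrium form of width $m$ and an integer $e\ge0$. There are $B\le(e+m+2)^{5m}$ scalars $\gamma_l$, and vectors $\sigma_{l,a}$, with the following property. For every list $\mathbf a$, the functions*

$$Z_{\mathbf a}(t)\qquad\text{and}\qquad\sum_{l=1}^B\gamma_l\prod_j(1+t_j\cdot\sigma_{l,a_j})$$

*have the same coefficient on every multi-affine monomial of degree at most $e$.*

Taking $e=n$ would give a bound $n^{O(m)}$ for large $n$. Extendability lets us take $e$ polynomial in $r$, which removes the dependence on $n$.

**Proposition 6.** *Let $r\ge2$. Suppose a polynomial has an equilibrium form of width at most $2r+1$ that is extendable outside at most $2(2r+1)^3$ blocks. Then it is a sum of $r^{O(r)}$ budget tensors with budget $O(r^2\log r)$.*

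Interpolating over the blocks in $E_0$ gives the structure theorem.

**Theorem 7.** *Let $r\ge2$, and let $Z$ be a complex multi-affine polynomial in any number of blocks, with $\kappa(Z)\le r$. Then $Z$ is a sum of at most $(d'r)^{O(r)}$ budget tensors with budget $O(r^2\log r)$, where $d'=\min\{d,2^r+1\}$.*

### 4.4 The characterization

A *product layer* is a single layer whose encoders and decoders are continuous and whose aggregator is multiplication in a finite-dimensional commutative algebra. Its width is the real dimension of that algebra. The Hadamard product is the case $\mathbb R^R$.

**Proposition 8.** *Suppose a factor is a sum of $N$ budget tensors with budget at most $e$. Then its border rank is at most $N(e+1)$, and its real CP rank is at most $N(n(2e+1)+1)$. A product layer of width $4N(e+2)$ computes its marginals exactly on every compact set of inputs. Moreover, every factor satisfies $k(\phi)\le8\underline R(\phi)$.*

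Proposition 2, Theorem 7 with $r=k+1$, and Proposition 8 together give the main result.

**Theorem 9.** *Let $\phi$ be a factor over $n$ variables with $d$ states, and suppose $k(\phi)\le k$ with $k\ge1$. There is an $M\le\min\{(dk)^{O(k)},2^{O(k^2)}\}$ such that:*

1. *$\phi$ is a sum of at most $M$ budget tensors with budget $O(k^2\log 2k)$;*
2. *$\phi$ has border rank at most $M$ and real CP rank at most $Mn$;*
3. *a product layer of width at most $M$ computes the marginals of $\phi$ exactly.*

**Corollary 10.** *For any family of factors, of arbitrary orders and alphabet sizes, the following are equivalent:*

1. *The state sizes $k(\phi)$ are bounded.*
2. *The cross-covariance ranks $\kappa(\log Z)$ are bounded.*
3. *The border ranks are bounded.*
4. *Product layers of bounded width compute the marginals exactly.*

*Proof.* Proposition 2 gives $1\Rightarrow2$. Proposition 2, Theorem 7 and Proposition 8 give $2\Rightarrow3$ and $2\Rightarrow4$. Proposition 8 gives $3\Rightarrow1$, and $4\Rightarrow1$ holds by definition. ∎

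## 5 Examples

All variables in this section are binary.

### 5.1 Sharpness of the bounds

**The exponential is necessary.** Let $\phi=\prod_{j=1}^k(1+\mathbf 1[i_{2j-1}=i_{2j}])$. The state $g_j=x_{2j-1}+x_{2j}$, $j\le k$, tells each variable the input of its partner, so $k(\phi)\le k$. Viewed as a matrix between the odd and even variables, $\phi$ is a Kronecker power of an invertible $2\times2$ matrix. Hence $\underline R(\phi)\ge2^k$.

**The factor $n$ is necessary.** The exactly-one constraint has $Z=\sum_ax_a$ and $p_a=x_a/Z$, so $k(\phi)\le1$. Its CP rank is well known to be $n$. Indeed, in a decomposition of $c+\sum_{a\le n}x_a$, some product has a nonconstant factor in $x_n$. Substituting its root removes that product, and induction applies.

**Border rank must be taken over $\mathbb C$.** Let $\zeta=e^{2\pi\mathrm i/3}$. The constraint that the number of ones is divisible by 3 has

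$$3Z=\prod_a(1+x_a)+2Q,\qquad Q=\operatorname{Re}\prod_a(1+\zeta x_a).$$

Its complex rank is at most 3, so its state size is bounded. Contracting the first $n-1$ modes of $Q$ with real unit vectors never gives zero. By compactness, the same holds for every real tensor near $Q$. A sum of $n-1$ real products fails this test, because each mode can annihilate one product. So $Z$ is not a limit of tensors of real rank less than $n-1$.

### 5.2 Cardinality potentials

Let $\phi(i)=\varphi_{i_1+\dots+i_n}$. Let $h$ be the rank of the Hankel matrix $(\varphi_{j+l})$ with $0\le j\le\lfloor n/2\rfloor$ and $0\le l\le\lceil n/2\rceil$.

**Proposition 11.** *A cardinality potential has $\underline R(\phi)=h$ and $h-1\le k(\phi)\le8h$.*

*Proof.* The Hankel matrix is a submatrix of a flattening of $\phi$, so $\underline R(\phi)\ge h$. By Sylvester's theorem, a complex binary form whose middle Hankel matrix has rank $h$ is a limit of sums of $h$ powers of linear forms (Iarrobino and Kanev, 1999, §1.3). Thus $\underline R(\phi)=h$, and $k(\phi)\le8h$.

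For the lower bound, split the variables into halves $A$ and $B$. Put $P_A=\prod_{a\in A}(1+x_aT)$, and define $P_B$ likewise. Then $Z=\lambda(P_AP_B)$, where $\lambda(T^j)=\varphi_j$. For distinct positive inputs, $P_A$ and its derivatives $\partial_aP_A$ form a basis of the polynomials in $T$ of degree at most $|A|$. The same holds for $B$. Hence

$$\begin{pmatrix}Z&\partial_BZ\\ \partial_AZ&\partial_A\partial_BZ\end{pmatrix}$$

has rank $h$. The Schur complement of its entry $Z$ is $Z\,\partial_A\partial_B\log Z$, which therefore has rank $h-1$. Apply Proposition 2. ∎

The potential allowing at most $e$ ones, with $1\le e\le n/2$, has $h=e+1$. Its marginals need a state of size at least $e$. Its Max-Product messages need only two numbers, the $e$-th and $(e+1)$-th largest inputs, because the message to $a$ depends only on the $e$-th largest of the other inputs. So Theorem 9 does not carry over to Max-Product.

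## 6 Conclusion

Low rank entered the FGNN as an assumption that makes belief propagation cheap. We have shown that, in the form of border rank, it characterizes the factors whose marginals a bounded factor state can approximate arbitrarily well. Three questions remain. For binary variables, the largest border rank compatible with state size $k$ lies between $2^k$ and $2^{O(k\log k)}$, and we have not closed this gap. We have no corresponding theorem at a fixed error independent of the factor. The characterization for Max-Product is also open.

## Appendix A. Proofs of propositions

### A.1 Proof of Proposition 2

Suppose $\kappa(\log Z)>k$. Then there are sets $I,J$ of size $k+1$, sharing no block, and a positive input at which the corresponding minor is nonzero. For $\alpha\in I$ and $\beta\in J$ we have $\partial_\beta p_\alpha=x_\alpha\partial_\alpha\partial_\beta\log Z$. With all other coordinates fixed, the map $x_J\mapsto p_I$ is therefore injective near this input.

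Let $\mathcal K$ be a small $k$-sphere around the input in the coordinates $x_J$. The values of $p_I$ at antipodal points of $\mathcal K$ differ by at least some $\delta>0$ in the maximum norm. By the Borsuk–Ulam theorem, every continuous $g:\mathcal K\to\mathbb R^k$ takes the same value at some antipodal pair. The blocks meeting $I$ are constant on $\mathcal K$, so the outputs $F_\alpha$, $\alpha\in I$, agree at that pair. Some output thus has error at least $\delta/2$, and $k(\phi)>k$.

The second inequality follows from

$$Z^{-1}\partial_\alpha\partial_\beta Z=\partial_\alpha\partial_\beta\log Z+(\partial_\alpha\log Z)(\partial_\beta\log Z).\qquad∎$$

### A.2 Proof of Proposition 3

Subscripts on $Z$ denote derivatives in this subsection.

**Step 1: the blocks to be fixed.** Let $\rho=\kappa(Z)\le r$. Choose $I,J$ attaining it, and write $u=x_I$ and $v=x_J$. Call a coordinate *outer* if its block meets neither $I$ nor $J$. For outer $\alpha,\beta$ in different blocks, the minor on $I\cup\{\alpha\}$ and $J\cup\{\beta\}$ vanishes. Hence

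$$
Z_{\alpha\beta}=Z_{\alpha v}Z_{uv}^{-1}Z_{u\beta}. \tag{3}
$$

For outer $\alpha$, define the row vector $w_\alpha=Z_{\alpha v}Z_{uv}^{-1}$ and the vector of $2\rho+1$ rational functions

$$
X_\alpha=(-w_\alpha,\ \ Z_{\alpha u}-w_\alpha Z_{uu},\ \ Z_\alpha-w_\alpha Z_u).
$$

Over the field of rational functions, choose three sets of outer coordinates:

- $K_1$ indexes a basis of all the $X_\alpha$.
- $K_2$ indexes a basis of those whose block does not meet $K_1$.
- $K_3$ indexes a basis of those whose block does not meet $K_1\cup K_2$.

Let $E_0$ be the set of blocks meeting $I\cup J\cup K_1\cup K_2\cup K_3$, and put $m=|K_3|$. Then $|E_0|\le8r+3$ and $m\le2r+1$.

Take a base point at which $Z_{uv}$ is invertible and each of the three families is linearly independent. Such points are dense. We work in small product neighbourhoods of the base point, where the spanning properties above hold pointwise. Fix all non-outer coordinates except $u,v$ at their base values, and let $x$ denote the outer coordinates.

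**Step 2: commuting vector fields.** Put $\pi=Z_u$. Since $Z_{uv}$ is invertible, $(u,\pi,x)$ is a local coordinate system. In it, differentiation with respect to $x_\beta$ is the operator $\partial_\beta-(Z_{uv}^{-1}Z_{u\beta})\cdot\partial_v$. By (3), this operator annihilates $Z_\alpha$ whenever $\beta$ is outside the block of $\alpha$. Thus

$$Z_\alpha=f_\alpha(x_a,u,\pi)$$

for a holomorphic function $f_\alpha$. Differentiating this identity in the original variables $v$ and $u$ gives $w_\alpha=\partial_\pi f_\alpha$ and $Z_{\alpha u}-w_\alpha Z_{uu}=\partial_uf_\alpha$. Therefore

$$X_\alpha=(-\partial_\pi f_\alpha,\ \ \partial_uf_\alpha,\ \ f_\alpha-\pi\cdot\partial_\pi f_\alpha).$$

We may regard $X_\alpha$ as a vector field in $(u,\pi,z)\in\mathbb C^{2\rho+1}$ whose only parameter is $x_a$.

Put $q=(v,Z_v)$. Then $(q,x)$ is also a local coordinate system, so

$$\Phi_x(q,z)=(u,\pi,Z+z)$$

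is a local biholomorphism for each $x$. Differentiation with respect to $x_\alpha$ at fixed $q$ is the operator $\partial_\alpha-w_\alpha\cdot\partial_u$. Applying it to $(u,Z_u,Z)$ gives

$$
\partial_\alpha\Phi_x=X_\alpha(x_a;\Phi_x). \tag{4}
$$

If $\alpha,\beta$ lie in different blocks, equality of the mixed partial derivatives of $\Phi_x$ now gives

$$
[X_\alpha,X_\beta]=0 \tag{5}
$$

for all nearby values of the two parameters.

**Step 3: straightening the fields.** Fix the blocks meeting $K_1\cup K_2\cup K_3$ at their base values. We claim that $X_\alpha$ and $X_\beta$ commute for all $\alpha,\beta\in K_3$, even if they lie in the same block.

Write $X_\beta=\sum_{\mu\in K_1}\theta_\mu X_\mu$ with holomorphic coefficients. For $\nu\in K_2$, equation (5) gives

$$0=[X_\nu,X_\beta]=\sum_\mu X_\nu(\theta_\mu)X_\mu .$$

Hence $X_\nu(\theta_\mu)=0$. The field $X_\alpha$ is a pointwise combination of the $X_\nu$, so $X_\alpha(\theta_\mu)=0$ too. It also commutes with each $X_\mu$ by (5). This proves the claim.

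Independent commuting vector fields are coordinate fields of some chart. So there are local coordinates $(\tau,\xi)$ on $\mathbb C^{2\rho+1}$, with $\xi\in\mathbb C^m$, in which the fields indexed by $K_3$ are $\partial_{\xi_1},\dots,\partial_{\xi_m}$. For $a\notin E_0$, the field $X_\alpha$ lies in their span and commutes with them. It therefore equals $\psi_\alpha(x_a,\tau)\cdot\partial_\xi$ for some $\psi_\alpha$.

**Step 4: the form.** Translate $x$, $(u,v)$ and $q$ so that their base values are zero. By (4), the $\tau$-component of $\Phi_x(q,0)$ does not depend on the remaining blocks. The $x_\alpha$-derivative of its $\xi$-component then depends only on $x_a$ and $q$. Thus

$$\xi(\Phi_x(q,0))-\xi(\Phi_0(q,0))=\sum_{a\notin E_0}h_a(x_a,q),\qquad h_a(0,q)=0 .$$

The point $\Phi_x(q,0)$ is determined by $q$ and this sum. Its components include $u$ and $Z$, while $v$ is part of $q$. So there are holomorphic maps $\Gamma$, giving $(u,v)$, and $\Omega$ such that, for all small $(x,q)$,

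$$
Z(\Gamma(q,y),x)=\Omega(q,y)\qquad\text{when}\quad y=\sum_ah_a(x_a,q). \tag{6}
$$

Here $\Gamma(0,0)=0$. The map $\Gamma(\cdot,0)$ is the change of coordinates from $q$ to $(u,v)$ at $x=0$, so $\partial_q\Gamma(0,0)$ is invertible. Let $q=\chi(y)$ be the local solution of $\Gamma(q,y)=0$, and set

$$
c_a(x_a,y)=h_a(x_a,\chi(y)),\qquad \omega(y)=\Omega(\chi(y),y). \tag{7}
$$

By (6), this is an equilibrium form for $Z$ with the blocks of $E_0$ at their base values. ∎

### A.3 Proof of Proposition 4

We continue from (6). Let

$$H_a(x_a,q)=(h_a,\ \partial_qh_a,\ \partial_q^2h_a),\qquad V_\alpha=\partial_\alpha H_a .$$

These vectors have at most $m(1+2\rho+4\rho^2)\le(2r+1)^3$ entries. Over the field of meromorphic functions, let $L_1$ index a basis of the $V_\alpha$. Let $L_2$ index a basis of those whose block does not meet $L_1$. Let $E_1$ be the set of blocks meeting $L_1\cup L_2$, so $|E_1|\le2(2r+1)^3$.

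**Step 1: moving the base point.** Choose $(x^0,q^0)$ arbitrarily near the origin so that each of the two families is linearly independent there. Put $y^0(q)=\sum_ah_a(x_a^0,q)$. Replace $h_a$ by $h_a(x_a,q)-h_a(x_a^0,q)$. Replace $\Gamma$ and $\Omega$ by their values at $(q,y+y^0(q))$.

These replacements preserve (6) and do not change the $V_\alpha$. They also keep $\partial_q\Gamma$ invertible if the point is near enough. Translate $x$, $q$ and $(u,v)$ so that the new base point is the origin, and define the form by (7). The fixed value of $x_{E_0}$ has moved arbitrarily little, so the values obtained in this way are still dense.

**Step 2: either basis can absorb the other blocks.** Fix a small product of polydiscs on which each family stays independent. Let $W(q)$ be the span of all $V_\alpha(x_a,q)$ with $a\notin E_1$ and $x_a$ in its polydisc. Since $H_a(0,q)=0$, integration shows that

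$$H_a(x_a,q)\in W(q)\qquad\text{for }a\notin E_1 .$$

The blocks outside $E_1$ vary independently of those in $E_1$. Hence, for $i=1,2$ and for every value of $x_{E_1}$ in the polydiscs, $W(q)$ lies in the span of the $V_\mu$ with $\mu\in L_i$.

Given a small $\eta\in W(q)$ and a small starting point $x$, we can therefore solve

$$\sum_{\mu\in L_i}\dot x_\mu V_\mu(x,q)=\eta$$

for unit time, keeping all other coordinates fixed. The speed is $O(|\eta|)$, with a constant depending on the form, so the solution stays in the polydiscs. This motion adds exactly $\eta$ to $\sum_bH_b(x_b,q)$.

**Step 3: the extension is multi-affine.** Fix a list $\mathbf a$ containing each block of $E_1$ once, a small $t$, and a position $j$. Let $y$ solve (2), and put $q=\chi(y)$.

Define an input $x$ of the original polynomial as follows. Each block of $E_1$ takes its value from $t$, the block $a_j$ takes the value $t_j$, and all other blocks are zero. The unused positions $l$ belong to blocks outside $E_1$. Their total contribution $\eta=\sum_lH_{a_l}(t_l,q)$ is thus a small vector in $W(q)$.

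At least one of $L_1,L_2$ avoids the block $a_j$. Applying Step 2 to it gives a small $x'$ with

$$
x'_{a_j}=t_j,\qquad \sum_bH_b(x'_b,q)=\sum_{l=1}^NH_{a_l}(t_l,q).
$$

So the maps $\sum_bc_b(x'_b,\cdot)$ and $\sum_lc_{a_l}(t_l,\cdot)$ have the same value and the same first and second derivatives at $y$. In particular, $y$ is also the fixed point for $x'$.

Differentiate (2) twice with respect to $t_j$. The resulting second derivatives of $Z_{\mathbf a}$ are determined by $\omega$, $c_{a_j}$, $t_j$, $y$, and the first two derivatives at $y$ of the total map. These data agree for $t$ and for $x'$. The second derivatives of $Z_{\mathbf a}$ within $t_j$ therefore equal those of the original polynomial within block $a_j$ at $x'$, which are zero. As $t$ and $j$ were arbitrary, $Z_{\mathbf a}$ is multi-affine. ∎

### A.4 Proof of Proposition 5

We use the Lagrange–Good formula (Good, 1960; Gessel, 1987). Let $c(t,y)$ be a vector of $m$ power series with $c(0,y)=0$, and let $y(t)$ solve $y=c(t,y)$. Then, as power series in $t$,

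$$
\omega(y(t))=\sum_{\mu\in\mathbb N^m}[y^\mu]\Big(\omega(y)\,c(t,y)^\mu\,\det(\mathrm{Id}-\partial_yc(t,y))\Big). \tag{8}
$$

Apply this to $c=\sum_jc_{a_j}(t_j,y)$, and work modulo terms of degree greater than $e$ in $t$. Only the terms with $|\mu|\le e$ remain. In them we may replace $\omega$ and $c$ by their Taylor polynomials $\bar\omega,\bar c$ of degree $e+1$ in $y$.

Put $s=e+m+2$. Each expression in parentheses now has degree less than $s^2$ in $y$. By interpolation, its coefficients are fixed linear combinations of its values on a grid of $s^{2m}$ points.

At each grid point, sum over $\mu$ and expand the determinant into $m!$ terms. Each resulting term is a fixed polynomial in $2m$ linear functionals of $c(t,\cdot)$. These are the $m$ entries of $\bar c$ and $m$ of the entries of $\partial_y\bar c$ at that point. All of them vanish at $t=0$.

A polynomial in $z\in\mathbb C^{2m}$ agrees through degree $e$ with a linear combination of the functions $\exp(\nu\cdot z)$, $\nu\in\{0,\dots,e\}^{2m}$. This follows from the invertibility of Vandermonde matrices. Hence, through degree $e$,

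$$Z_{\mathbf a}(t)\equiv\sum_{l=1}^B\gamma_l\exp\mathcal L_l(c(t,\cdot)),\qquad B\le s^{2m}\,m!\,(e+1)^{2m}\le s^{5m},$$

where the scalars $\gamma_l$ and linear functionals $\mathcal L_l$ do not depend on the list. By linearity, each exponential is a product over $j$ of factors

$$\exp\mathcal L_l(c_{a_j}(t_j,\cdot))=1+t_j\cdot\sigma_{l,a_j}+(\text{terms of degree at least 2 in }t_j).$$

The higher terms do not affect multi-affine monomials. ∎

### A.5 Proof of Proposition 6

Translations preserve the class of budget tensors, so we work in the coordinates of the form. Introduce an indeterminate $T_\alpha$ for each coordinate outside the blocks of $E_1$, and group these into blocks $T_a$.

Consider lists consisting of $E_1$ followed by $a_1,\dots,a_N\notin E_1$. The polynomials $Z_{\mathbf a}$ are multi-affine and do not depend on the order of the positions. Setting $t_j=0$ deletes position $j$. Their coefficients therefore define a single linear map $\Lambda$, from $\mathbb C[T]$ to the multi-affine polynomials in $x_{E_1}$, such that

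$$
Z_{\mathbf a}=\Lambda\Big(\prod_{j=1}^N(1+t_j\cdot T_{a_j})\Big) \tag{9}
$$

for every such list. Let

$$\mathcal I=\{f:\Lambda(fh)=0\text{ for all }h\in\mathbb C[T]\},\qquad\mathcal A=\mathbb C[T]/\mathcal I .$$

We may assume $\Lambda\ne0$.

**Step 1: each $T_\alpha$ satisfies an equation of degree at most $D=2m+2$ in $\mathcal A$.** Let $c$ be the sum in (2). Differentiation gives

$$\partial_{t_j}Z_{\mathbf a}=\vartheta\,\partial_{t_j}c_{a_j}(t_j,y),\qquad\vartheta=\omega'(y)(\mathrm{Id}-\partial_yc)^{-1}.$$

This depends on the other positions only through $(y,\vartheta)\in\mathbb C^{2m}$. Hence $\kappa(Z_{\mathbf a})\le2m$.

Fix $\alpha$, a list, and arbitrary complex values of its arguments $(x_{E_1},t)$. These define a functional on polynomials in one variable,

$$\lambda(f)=\Lambda\Big(f(T_\alpha)\prod_j(1+t_j\cdot T_{a_j})\Big)(x_{E_1}).$$

Append $2P$ copies of block $a$ to the list, with values $z_1,\dots,z_{2P}$ in coordinate $\alpha$ and zero elsewhere. By (9), the result is $\lambda(\prod_i(1+z_iT_\alpha))$.

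Its mixed Hessian between the first $P$ and last $P$ copies has entries $\lambda(T_\alpha^2f_if'_{i'})$. Here $f_i$ is the product over the first half with factor $i$ omitted, and $f'_{i'}$ is defined likewise for the second half. For distinct nonzero $z_i$, each family is a basis of the polynomials of degree less than $P$. Since $P$ is arbitrary, the infinite Hankel matrix $(\lambda(T_\alpha^{2+i+j}))_{i,j\ge0}$ has rank at most $2m$. A dependence among its first $2m+1$ rows shows that $\lambda$ vanishes on an ideal generated by a monic polynomial of degree at most $D$.

We need one polynomial that works for all $\lambda$. For a fixed list, $\lambda$ depends polynomially on $(x_{E_1},t)$ and ranges in a finite-dimensional space. Choose a basis of its span from among these functionals, and let $G$ be the product of their polynomials. Every $\lambda$ for this list vanishes on $(G)$. The largest ideal on which it vanishes is thus generated by a monic divisor of $G$ of degree at most $D$.

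There are finitely many such divisors, and each works on a Zariski-closed set of parameters. Affine space is irreducible, so one divisor works for all parameters. Thus the largest ideal of $\mathbb C[T_\alpha]$ annihilated by all functionals of a given list has codimension at most $D$.

Lengthening the list can only shrink this ideal, and any two lists have a common extension. An ideal of maximal codimension is therefore contained in all the others. The products in (9) span $\mathbb C[T]$, so its generator lies in $\mathcal I$.

**Step 2: degree bounds.** By Step 1, $\Delta=\dim\mathcal A$ is finite. Put $e_0=\lfloor D\log_2\Delta\rfloor$.

For any monomial order, the standard monomials of $\mathcal I$ form a basis of $\mathcal A$ that is closed under taking divisors. A standard monomial thus involves at most $\log_2\Delta$ indeterminates, each with exponent less than $D$. So every element of $\mathcal A$ is represented by a polynomial of degree at most $e_0$.

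The algebra $\mathcal A$ is a product of at most $\Delta$ local algebras $\mathcal A_s$, indexed by points $s=(s_\alpha)$. The maximal ideal $\mathfrak m_s$ is generated by the elements $T_\alpha-s_\alpha$, whose $D$-th powers vanish in $\mathcal A_s$. Apply the same monomial argument to the associated graded algebra of $\mathcal A_s$. Its top degree is at most $e_0$, so

$$
\mathfrak m_s^{\,e_0+1}=0 . \tag{10}
$$

**Step 3: the dimension of $\mathcal A$.** Apply Proposition 5 with $e=2e_0+|E_1|$. Comparing coefficients in (9) gives

$$
\Lambda(f)=\sum_{l=1}^Bf(\sigma_l)\,Y_l\quad\text{for }\deg f\le2e_0,
\qquad Y_l=\gamma_l\prod_{b\in E_1}(1+x_b\cdot\sigma_{l,b}). \tag{11}
$$

Suppose $f$ has degree at most $e_0$ and vanishes at every $\sigma_l$. Then $\Lambda(fh)=0$ for all $h$ of degree at most $e_0$. By Step 2 this holds for all $h$, so $f\in\mathcal I$. It follows that

$$\Delta\le B\le\big(2D\log_2\Delta+|E_1|+m+2\big)^{5m}.$$

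Since $m,D=O(r)$ and $|E_1|=O(r^3)$, this forces $\log\Delta=O(r\log r)$. Consequently $e_0=O(r^2\log r)$ and $B=r^{O(r)}$.

**Step 4: the decomposition.** Let $\iota_s$ be a polynomial of degree at most $e_0$ representing the identity of $\mathcal A_s$. By (9), the given polynomial equals

$$\sum_s\Lambda\Big(\iota_s\prod_{a\notin E_1}\big[(1+x_a\cdot s_a)+x_a\cdot(T_a-s_a)\big]\Big).$$

Expand the product. By (10), the terms that use the second summand more than $e_0$ times contribute zero. The remaining terms, including $\iota_s$, have degree at most $2e_0$ in $T$. By (11), the polynomial equals

$$\sum_s\sum_{l=1}^B\iota_s(\sigma_l)\,Y_l\sum_{|S|\le e_0}\ \prod_{a\in S}x_a\cdot(\sigma_{l,a}-s_a)\prod_{a\notin S\cup E_1}(1+x_a\cdot s_a),$$

where $S$ ranges over sets disjoint from $E_1$. Each pair $(s,l)$ contributes a tensor of the form (1), with $\ell'_b=0$ for $b\in E_1$. There are at most $\Delta B=r^{O(r)}$ pairs. ∎

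### A.6 Proof of Theorem 7

**Reducing the alphabet.** Fix a block $a$. The gradient $\partial_{x_a}Z$ is a polynomial map of the other blocks, with generic Jacobian rank $\rho\le r$. Choose $\rho$ scalar coordinates and a point at which they attain this rank, and fix the other coordinates there.

The image of the restricted map has dimension $\rho$. It is therefore Zariski dense in the closure of the full image, which is irreducible of dimension $\rho$. The restricted map is multi-affine in $\rho$ scalars, so its image lies in the span of $2^\rho$ vectors. The same then holds for the full image.

Thus $Z$ depends on $x_a$ only through at most $2^r$ linear forms. Using these forms as coordinates does not increase $\kappa$, and substituting them back preserves budget tensors. Doing this for every block, we may assume $d=d'$.

**Restoring the fixed blocks.** By Propositions 3, 4 and 6, there is a dense set of values $z$ of $x_{E_0}$ for which $Z(z,\cdot)$ is a sum of $r^{O(r)}$ budget tensors with budget $O(r^2\log r)$.

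The multi-affine polynomials in $x_{E_0}$ form a space of dimension at most $d^{|E_0|}$. Evaluations at a dense set span its dual. Choose a basis of evaluations at points $z_\nu$ of that set, with dual polynomials $Q_\nu$. Then

$$Z=\sum_\nu Q_\nu(x_{E_0})\,Z(z_\nu,\cdot).$$

Each $Q_\nu$ has at most $d^{|E_0|}$ monomials. A monomial in $x_{E_0}$ times a budget tensor in the other blocks is a budget tensor. The total number of terms is at most $d^{2(8r+3)}r^{O(r)}$. ∎

### A.7 Proof of Proposition 8

The tensor (1) equals $\sum_{j\le e}[t^j]P(t)$, where $P(t)=\prod_a(\ell_a+t\ell'_a)$. The two rank bounds follow by standard interpolation.

**Border rank.** Each coefficient $[t^j]P$ with $j\le e$ is a limit, as $\delta\to0$, of linear combinations of the rank-1 tensors $P(0),P(\delta),\dots,P(e\delta)$. So (1) has border rank at most $e+1$.

**Real rank.** By Hermite interpolation at $\pm\mathrm i$, there are real polynomials $Q_a(t,x_a)$, affine in $x_a$ and of degree at most $2e+1$ in $t$, such that

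$$Q_a(\mathrm i+t,x_a)\equiv\ell_a+t\ell'_a\pmod{t^{e+1}}.$$

The real part of (1) is thus a real linear functional, in $t$, of $\prod_aQ_a$. This product has degree at most $n(2e+1)$ in $t$. So the functional is a real combination of evaluations at $n(2e+1)+1$ real points, each of which gives a real rank-1 tensor. Finally, the factor is the sum of the real parts of its $N$ terms.

**The product layer.** For each term (1), use the algebra $\mathbb C[t,\epsilon]/(t^{e+2},\epsilon^2)$, of real dimension $4(e+2)$. Variable $a$ sends $\ell_a(x_a)+t\ell'_a(x_a)+\epsilon$. The factor node stores the product $G_0+\epsilon G_1$.

Put $P_a=\prod_{b\ne a}(\ell_b+t\ell'_b)$. If $\ell_a(x_a)$ and $\ell'_a(x_a)$ are not both zero, then $G_0=(\ell_a+t\ell_a')P_a$ determines $P_a$ modulo $t^{e+1}$. If both are zero, then $G_1=P_a$. In either case variable $a$ can recover the value of (1) and its derivatives in $x_a$. Summing over the terms, it recovers $Z$, $\partial_\alpha Z$ and hence $p_\alpha$.

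On a compact set of inputs, $x\mapsto(x_a,g(x))$ is a quotient map onto its image. The decoder so defined is therefore continuous.

**The converse bound.** Let $R=\underline R(\phi)$. Take complex tensors of rank at most $R$ converging to $\phi$, with polynomials $\tilde Z$. On a compact set of positive inputs, $Z$ is bounded away from zero, so $\operatorname{Re}(x_\alpha\partial_\alpha\tilde Z/\tilde Z)$ converges uniformly to $p_\alpha$. The construction above, with $e=0$, computes these quantities from a state of size $8R$. ∎
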